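# Distributed Online Learning for Joint Regret with Moving Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization on a graph, where an adversary activates one agent per round and gradients travel one edge per round. If the activations fall into $r$ fixed clusters of diameter $\tau$ from a list of candidates, joint regret $\tilde O(\sqrt{r\tau T})$ is known to be achievable. We ask what happens when the clusters move along unknown trajectories. Existing guarantees can then be linear in $T$ for just two clusters. Our main result is a polynomial-time algorithm with joint regret $(2r\ln T)^{O(\ln 2r)}\sqrt{\tau T}$ on every graph. It is told neither $r$ nor which cluster caused an activation. Any constant number of moving clusters is therefore learnable at the fixed-cluster rate, up to logarithmic factors. We also prove that motion changes the dependence on $r$: even with unlimited messages, every algorithm can be forced to have regret $\Omega(r^{0.58}\sqrt T)$ for $\tau=1$.

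## 1 Introduction

We work in the model of van der Hoeven, Hadiji and van Erven (2022). There are $N$ agents at the nodes of a graph $\mathcal G$. In round $t=1,\dots,T$, an adversary activates an agent $I_t$. This agent predicts $w_t\in\mathcal W\subseteq\mathbb R^d$ and observes a subgradient $g_t$ of a convex loss $\ell_t$ at $w_t$. Every agent then sends a message to its neighbors. Performance is measured by the *joint regret*
$$\mathcal R_T(u)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big).$$

Van der Hoeven et al. observed that agents should ignore gradients that come from too far away. They showed how to compete with the best partition of the active agents into subgraphs from a candidate list. For $r$ cells of diameter $\tau$ and long enough messages, their regret is $\tilde O(\sqrt{r\tau T})$.

Their cells stay fixed for the whole game. In a sensor network, however, activations may be caused by a few targets that travel, meet and part again. Do the agents still benefit from there being only a few?

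To make this precise, write $s\prec t$ if $s<t$ and $\operatorname{dist}(I_s,I_t)\le t-s$. This says that $g_s$ can reach the agent of round $t$ in time. By the triangle inequality, $\prec$ is a partial order, which we call the *causal order*. A set $F$ of rounds is a **$\tau$-cluster** if
$$s\prec t\qquad\text{for all } s,t\in F \text{ with } t-s\ge\tau .$$
The activations in a fixed subgraph of diameter $\tau$ form a $\tau$-cluster. So do the activations within distance $\tau/4$ of a center that moves one edge every two rounds. The activations at a target that moves at most one edge per round form a $1$-cluster, that is, a chain. By Dilworth's (1950) theorem, the least number of chains that cover the rounds equals the *width*, the largest number of pairwise incomparable rounds.

Fixed partitions do not capture this structure. Take a path, an even $T$, and $I_t=t+(t\bmod 2)$. The odd rounds form one chain and the even rounds another, but no odd round hears of an earlier even round. The bound of van der Hoeven et al. sums, over the cells, the square root of the *lag*. For unit gradients, the lag is the number of rounds plus twice the number of incomparable pairs. A cell with $n$ active agents has lag at least $n^2$, so the sum is at least $T/2$ for every partition.

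If a cover by $r$ chains were known, gradient descent on each chain would give regret $\sqrt{rT}$. But there are exponentially many possible trajectories. Moreover, an agent that continues a chain cannot tell whether another agent is continuing it too.

We show in Theorem 6 that a single algorithm nevertheless guarantees
$$\mathcal R_T(u)\le(2r\ln T)^{O(\ln 2r)}\sqrt{\tau T}\qquad\text{whenever $r$ $\tau$-clusters cover the rounds.}\tag{1}$$
The bound does not depend on the graph or the dimension. It is $\tilde O(\sqrt{\tau T})$ for constant $r$, and $T^{o(1)}\sqrt{\tau T}$ as long as $\ln r=o(\sqrt{\ln T})$. To our knowledge, no $\tilde O(\sqrt T)$ bound was known even for two unknown chains.

One might expect the true dependence on $r$ to be $\sqrt r$, as it is for fixed clusters and for known trajectories. Theorem 5 shows that it is not. With $\tau=1$, an adversary can force
$$\mathbb E[\mathcal R_T(u)]\ge\tfrac19\,r^{0.58}\sqrt T.\tag{2}$$
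We do not close the gap in $r$ between (1) and (2). The constant in the exponent of (1) is large, and we have not optimized it.

**Approach and Organization of the Paper.** Section 2 gives a comparator-adaptive algorithm for a known bound on the width. It adds up bettors whose potentials can fall only slightly, so that they stay solvent when several agents unknowingly stake the same winnings. Section 3 gives the lower bound. Section 4 removes the need to know the width and derives (1). The longer proofs are in the appendices.

### 1.1 Related Work

**Decentralized Online Convex Optimization.** Besides van der Hoeven et al. (2022), the closest work with unknown activations is that of Hsieh et al. (2022). They encode the available feedback in a dependency graph and bound the regret in terms of delays or the lag. These bounds are also linear in the example above. Cesa-Bianchi, Cesari and Monteleoni (2020) use fixed clique covers in a model without forwarding.

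**Known Feedback Structure.** Gatmiry and Schneider (2024) study prediction with expert advice when the rounds visible from each round are given in advance. For partial orders, they show that a fractional decomposition into chains is optimal up to a constant for two experts. Computing it requires the whole order.

**On-line Chain Partitioning.** The reductions for delayed feedback of Weinberger and Ordentlich (2002) and Joulani, György and Szepesvári (2013) split the rounds into chains. Felsner (1997) partitions any order of width $r$, presented along a linear extension, into $r(r+1)/2$ chains on-line. This would give regret $r\sqrt T$ if a coordinator saw every activation immediately. Our agents cannot run his strategy, because they do not see the rounds incomparable with their own.

**Betting and Drawdowns.** We use iterate addition (Cutkosky, 2019) and the reduction for constraints of Cutkosky (2020). Limiting the fall of wealth from its earlier values is an idea from finance and game-theoretic probability (Grossman and Zhou, 1993; Dawid et al., 2011). The causal order goes back to Lamport (1978). Our Lemma 7 is a dyadic argument in the style of Young (1936) and of the Rademacher–Menshov inequality, applied to vector clocks (Mattern, 1989).

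### 1.2 Further Assumptions and Notation

The domain $\mathcal W$ is a nonempty closed convex subset of the Euclidean unit ball, and $\|g_t\|\le1$. Agents know the round number and the horizon $T\ge4$. Our upper bounds hold for every sequence, so the adversary may be adaptive.

The *view* of round $t$ consists of $t$, $I_t$ and the triples $(s,I_s,g_s)$ for $s\prec t$. Under any protocol, $w_t$ is a function of the view and the agents' random seeds. Conversely, forwarding every new triple to all neighbors delivers the entire view. Our algorithms use only the visible round numbers, their causal order and their gradients.

Within a partially ordered set, let ${\downarrow}K$ be the set of elements $s$ with $s\preceq t$ for some $t\in K$. We call $K$ a *down-set* if ${\downarrow}K=K$. Let $[a,t]=\{s:a\preceq s\preceq t\}$. We call $K$ *convex* if $[a,t]\subseteq K$ for all $a,t\in K$. Differences of down-sets and intersections of convex sets are convex. The width of $K$ is denoted $\operatorname{wd}(K)$.

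**Encoding the Gradients.** Replacing each gradient by a point of the unit ball within distance $1/T$ adds at most $2$ to (1). Hence $O(d\ln T+\ln N)$ bits per forwarded triple suffice.

## 2 Comparator-Adaptive Algorithm for Bounded Width

Let $P\subseteq\{1,\dots,T\}$ be a set of rounds with the causal order. In this section, all order notation refers to $P$. Round $t\in P$ places an unconstrained bet $z_t\in\mathbb R^d$ and earns $\langle z_t,h_t\rangle$, where $\|h_t\|\le1$. Write $S(K)=\sum_{t\in K}h_t$. Given a power of two $\omega<2T$, set
$$B=\big\lceil 336^2\,\omega^7\ln^2T\big\rceil,\qquad \alpha(k)=B^{7\log_2(2k)}\quad\text{for }k\in\{\tfrac12,1,2,4,\dots,\omega\}.$$
Thus $\alpha(\frac12)=1$ and $\alpha(k)=B^7\alpha(k/2)$.

**Theorem 1.** *If $\operatorname{wd}(P)\le\omega$, then Algorithm 1 below satisfies*
$$\sum_{t\in P}\langle u-z_t,h_t\rangle\le1+\|u\|\,\alpha(\omega)\sqrt{|P|}\qquad\text{for all }\|u\|\le T^2/4.$$

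There are two difficulties. The first is that missing gradients cause errors of the form $\|S(K_1)\|\,\|S(K_2)\|$, where no element of $K_1$ is comparable with an element of $K_2$. Both sets may be large. We use the following observation:
$$\text{if }\operatorname{wd}(K_1\cup K_2)\le k,\text{ then }\operatorname{wd}(K_1)\le k/2\text{ or }\operatorname{wd}(K_2)\le k/2.\tag{3}$$
It holds because antichains of $K_1$ and $K_2$ combine into an antichain. So one of the two factors can be controlled by bettors built for half the width.

The second difficulty concerns branches that never meet again. Suppose that the earnings on each of two histories $U_1,U_2$ track a potential $\Psi$. The total earnings then track $\Psi(U_1)+\Psi(U_2)-\Psi(U_1\cap U_2)$. This can be very negative, since both branches may lose what was won on the common part. We therefore need a potential that hardly ever decreases.

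**The Bettors.** There is one bettor $e=(a,k,m)$ for each $a,m\in\{1,\dots,T\}$ and $k\in\{1,2,4,\dots,\omega\}$. This makes at most $T^3$ bettors. The *territory* of $e$ is
$$A_e=\big\{t\in P:\ a\preceq t,\ \operatorname{wd}([a,t])\le k,\ |[a,t]|\le Bm\big\},$$
which is empty if $a\notin P$. A round $t\in A_e$ belongs to block $\operatorname{blk}(t)=\lceil|[a,t]|/m\rceil\in\{1,\dots,B\}$. Let $y_t\in(\mathbb R^d)^B$ have $h_t$ in component $\operatorname{blk}(t)$ and zeros elsewhere, and let $y(K)=\sum_{t\in K}y_t$. Define
$$\lambda=\frac1{16\,\omega^{3/2}\alpha(k)\sqrt m},\qquad\rho=\frac1{\lambda B},$$
$$\Phi(y)=\sum_{j=1}^B\Big(\sqrt{\rho^2+\|y^{(j)}\|^2}-\rho\Big),\qquad\Psi(y)=\exp(\lambda\Phi(y)).$$
All these objects depend on $e$. We abbreviate $\Phi(K)=\Phi(y(K))$ and $\Psi(K)=\Psi(y(K))$.

> **Algorithm 1** (parameter $\omega$).
> Round $s$ *raises an alarm* if $\Psi_e([a,s])>T^6$ for some $e=(a,k,m)$ with $s\in A_e$.
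> Round $t$ is *live* if no $s\prec t$ raises an alarm.
> If $t$ is not live, bet $z_t=0$. Otherwise bet
> $$z_t=T^{-3}\sum_{e=(a,k,m):\ t\in A_e}\nabla_{\operatorname{blk}(t)}\Psi_e\big(y([a,t]\setminus\{t\})\big),$$
> where $\nabla_j$ is the gradient with respect to component $j$.

The bet depends only on the order on ${\downarrow}t$ and on the vectors $h_s$ with $s\prec t$. Widths can be computed by bipartite matching, so the bet takes polynomially many arithmetic operations.

Call a set *tame* if, for each $k\in\{\frac12,1,\dots,\omega\}$, all its convex subsets $K$ of width at most $k$ satisfy $\|S(K)\|\le2\alpha(k)\sqrt{|K|}$. The next three lemmas are proved in Appendix A. The first explains the blocks: by (3), only one block can lose a substantial amount of potential.

**Lemma 2.** *Let $t\in A_e$, and suppose that $U=[a,t]$ is tame. Then $\Psi(V)\le\exp\big(\frac1{4\omega}\big)\Psi(U)$ for every down-set $V$ of $U$.*

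The second shows that tameness persists until an alarm is raised.

**Lemma 3.** *Let $K$ be convex with width at most $k\in\{1,2,4,\dots,\omega\}$. If every round of $K$ is live and raises no alarm, then $\|S(K)\|\le\alpha(k)\sqrt{|K|}$. Consequently, ${\downarrow}t$ is tame for every live $t$.*

The third turns potential into earnings. For $K\subseteq A_e$, let
$$\Gamma_e(K)=\sum_{t\in K}\big\langle\nabla\Psi\big(y([a,t]\setminus\{t\})\big),y_t\big\rangle .$$

**Lemma 4.** *Let $L_e$ be the set of live rounds in $A_e$. Then $\Gamma_e(L_e)\ge\frac14\Psi([a,s])-1$ for every $s\in L_e$. In particular, $\Gamma_e(L_e)\ge-1$.*

*Proof of Theorem 1.* The total earnings equal $T^{-3}\sum_e\Gamma_e(L_e)$, which is at least $-1$ by Lemma 4. If no alarm is raised, Lemma 3 gives $\|S(P)\|\le\alpha(\omega)\sqrt{|P|}$, and the claim follows. Otherwise, the first round to raise an alarm is live. Lemma 4 then gives earnings of at least $T^3/4-1\ge\langle u,S(P)\rangle-1$. ∎

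## 3 Moving Clusters and Optimality

We now show that motion has a cost that is polynomial in the number of clusters.

**Theorem 5 (Lower Bound).** *For all integers $r\ge2$ and $T\ge2r^{13}$, there is a connected graph with $\ln N=O(\ln r\ln T)$ on which the following holds for $\mathcal W=[-1,1]$. For every randomized algorithm with unlimited messages, there are an activation sequence of width at most $r$, linear losses and a comparator $u$, all fixed in advance, such that*
$$\mathbb E[\mathcal R_T(u)]\ge\tfrac19\,r^{0.58}\sqrt T .$$

The algorithm may know $r$ and the graph. Taking $T=2r^{13}$ rules out every bound of the form $\sqrt{rT}\cdot\operatorname{polylog}(N,T)$.

The proof, in Appendix B, hides the moment at which two targets part. Draw a fair sign $\sigma$. Then run an independent fair $\pm1$ walk until it reaches $\pm2$, which takes four steps on average. Two mutually invisible branches both receive the steps of this walk as gradients. The adversary looks ahead to decide what precedes them.

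- If the walk ends at $2\sigma$, each branch first receives its own copy of $\sigma$. The gradients sum to $6\sigma$.
- If the walk ends at $-2\sigma$, one round visible to both branches receives $\sigma$. The gradients sum to $-3\sigma$.

Each branch sees only fair coin flips, five on average, so the agents earn nothing in expectation. Yet the sum has second moment $22.5$, while two identical branches of five flips would give $20$.

We nest this construction inside itself. Each doubling of the width then multiplies the regret by almost $\sqrt{2\cdot22.5/20}=3/2$, and $\log_2(3/2)>0.58$.

## 4 Learning the Number of Clusters

Algorithm 1 has no guarantee when $\omega$ is too small, so we cannot just add its iterates over all $\omega$. Instead, we let each copy correct the copies with smaller $\omega$. Copy $i$ works in $\mathbb R^{1+d}$. Its comparator $(1,u)$ replaces the prediction of the earlier copies by $u$, and its comparator $0$ leaves that prediction unchanged.

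> **Algorithm 2.** Let $n=\lceil\log_2T\rceil$. For $i=0,\dots,n$, run a copy of Algorithm 1 with $\omega=2^i$. Let $x_t^{-1}$ be a fixed point of $\mathcal W$. In round $t$:
>
> 1. For $i=0,\dots,n$, get the bet $(p_t^i,z_t^i)\in\mathbb R\times\mathbb R^d$ of copy $i$. Set $v_t^i=(1-p_t^i)x_t^{i-1}+z_t^i$, and let $x_t^i$ be the projection of $v_t^i$ onto $\mathcal W$.
> 2. Play $w_t=x_t^n$ and set $g_t^{n+1}=g_t$.
> 3. For $i=n,\dots,0$, set $g_t^i=g_t^{i+1}$ if $\langle g_t^{i+1},v_t^i-x_t^i\rangle\ge0$. Otherwise, let $g_t^i$ be the component of $g_t^{i+1}$ orthogonal to $v_t^i-x_t^i$. Give copy $i$ the vector $h_t^i=\big(\langle g_t^i,x_t^{i-1}\rangle,\,-g_t^i\big)/\sqrt2$.

The algorithm is deterministic and $\prec$ is transitive. The active agent can therefore recompute $h_s^i$ for all $s\prec t$ from its view.

**Theorem 6 (Learning Moving Clusters).** *Fix an integer $\tau\ge1$, and run Algorithm 2 separately on each residue class of rounds modulo $\tau$. On any graph, if the rounds can be covered by $r$ $\tau$-clusters, then for all $u\in\mathcal W$,*
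$$\mathcal R_T(u)\le3\big(2^{24}r^7\ln^2T\big)^{7\log_2(4r)}\sqrt{\tau T}.$$
*Each prediction takes polynomially many arithmetic operations and projections onto $\mathcal W$, in terms of $T$ and $d$.*

The proof is in Appendix C.

## 5 Conclusion

A constant number of clusters can be learned at the rate $\tilde O(\sqrt{\tau T})$ even when they move along unknown trajectories. The factor $\sqrt r$ of fixed clusters, however, cannot be retained.

The main open question is whether $\operatorname{poly}(r,\ln T)\sqrt{\tau T}$ is achievable. Our lower bound gains a constant factor with each doubling of the width, whereas our upper bound loses a factor $\operatorname{poly}(r,\ln T)$. We also do not know whether the logarithms are necessary for fixed $r$, or whether $\tau$ can be learned together with $r$.

## Appendix A. Details of Section 2

### A.1 Proof of Lemma 2

The map $s\mapsto|[a,s]|$ is strictly increasing along $\prec$ on $U$. Its level sets are antichains, so each block contains at most $\omega m$ rounds of $U$.

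Let $V_j$ and $C_j$ be the parts of $V$ and of $U\setminus V$ in block $j$. These sets are convex. Each summand of $\Phi$ is nonnegative, $1$-Lipschitz and zero at the origin. Hence
$$\Phi(V)-\Phi(U)\le\sum_{j=1}^B\min\big\{\|S(V_j)\|,\|S(C_j)\|\big\}.$$

Let $j^*$ be the first block with $\operatorname{wd}(C_j)>k/2$, or $j^*=B$ if there is none. For $j<j^*$ we have $\operatorname{wd}(C_j)\le k/2$. Now let $j>j^*$. An element of $V_j$ is not below an element of $C_{j^*}$, because its block is later. It is not above one either, because $V$ is a down-set. So $\operatorname{wd}(V_j)\le k/2$ by (3). Tameness gives
$$\Phi(V)-\Phi(U)\le2\sqrt{\omega m}\,\big(\alpha(k)+B\alpha(k/2)\big)\le4\alpha(k)\sqrt{\omega m}=\frac1{4\omega\lambda}.\qquad∎$$

### A.2 Proof of Lemma 3

We use induction on $|K|$, for all $k$ at once. Suppose that $\|S(K)\|>\alpha(k)\sqrt{|K|}$. Since $\|S(K)\|\le|K|$, we have $|K|>B$. So $m=\lceil|K|/B\rceil$ satisfies $Bm/2\le|K|\le Bm$.

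Let $a\preceq t$ be elements of $K$. Then $[a,t]\subseteq K$, so $t\in A_{(a,k,m)}$. Moreover, $[a,t]$ is tame. Indeed, deleting $t$ from one of its convex subsets leaves a convex set covered by the induction hypothesis, and changes the sum by at most $1$.

Let $a_1,\dots,a_p$ be the minimal elements of $K$ and $t_1,\dots,t_q$ the maximal ones, so that $p,q\le\omega$. Let $K_i$ consist of those $s\in K$ for which $i$ is the least index with $a_i\preceq s$. Whenever $a_i\preceq t_j$, the two sets
$$K_i\cap{\downarrow}t_j\qquad\text{and}\qquad K_i\cap{\downarrow}t_j\cap{\downarrow}\{t_1,\dots,t_{j-1}\}$$
are down-sets of $[a_i,t_j]$. Their differences, over all such $i,j$, partition $K$. Hence one of these at most $2\omega^2$ sets, say $V\subseteq[a_i,t_j]$, satisfies
$$\|S(V)\|\ge\frac{\|S(K)\|}{2\omega^2}\ge\frac{\alpha(k)\sqrt{Bm}}{3\omega^2}.$$

For the bettor $(a_i,k,m)$ we have $\Phi(V)\ge\|S(V)\|-B\rho$. Lemma 2 therefore gives
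$$\lambda\Phi([a_i,t_j])\ge\frac{\sqrt B}{48\,\omega^{7/2}}-1-\frac14\ge7\ln T-\frac54>6\ln T.$$
So $t_j$ raises an alarm, a contradiction.

Finally, if $t$ is live, then every $s\prec t$ is live and raises no alarm. Deleting $t$ as above shows that ${\downarrow}t$ is tame. ∎

### A.3 The Effect of Missing Gradients

The next lemma is an approximate fundamental theorem of calculus along a partial order. Derivatives are measured in the multilinear operator norm.

**Lemma 7.** *Let $X$ be a partially ordered set with $n\ge1$ elements and width at most $k$. Let $(y_t)_{t\in X}$ be vectors of norm at most $1$ in a finite-dimensional normed space. Let $1\le A'\le A$, and suppose that every convex $K\subseteq X$ satisfies*
$$\|y(K)\|\le A\sqrt{|K|},\qquad\text{and}\qquad\|y(K)\|\le A'\sqrt{|K|}\ \text{ if }\operatorname{wd}(K)\le k/2.$$
*Let $\Omega$ be the set of points within distance $A'\sqrt n$ of the convex hull of $\{y(V):V\text{ a down-set of }X\}$. Let $\Psi$ be smooth, with $\|D^2\Psi\|\le M_2$ and $\|D^3\Psi\|\le M_3$ on $\Omega$. Then, with $J=\lceil\log_2(n+1)\rceil$,*
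$$\Big|\Psi(y(X))-\Psi(0)-\sum_{t\in X}D\Psi\big(y({\downarrow}t\setminus\{t\})\big)[y_t]\Big|\le16\,k^{3/2}Jn\,AA'\big(M_2+M_3A\sqrt n\big).$$

*Proof.* Number the elements $1,\dots,n$ along a linear extension, and put $F=D\Psi$. By Taylor's theorem, $\Psi(y(X))-\Psi(0)$ is within $nM_2/2$ of $\sum_tF(y(\{1,\dots,t-1\}))[y_t]$. It remains to bound
$$E=\sum_t\Big(F\big(y(\{1,\dots,t-1\})\big)-F\big(y({\downarrow}t\setminus\{t\})\big)\Big)[y_t].$$

*Cells.* Partition $X$ into $k$ chains, some possibly empty. Let $c_i(t)$ be the number of elements of chain $i$ in ${\downarrow}t$. For $0\le j\le J$, a *$j$-cell* is a nonempty level set of
$$t\mapsto\Big(\Big\lfloor\frac{t-1}{2^j}\Big\rfloor,\Big\lfloor\frac{c_1(t)}{2^j}\Big\rfloor,\dots,\Big\lfloor\frac{c_k(t)}{2^j}\Big\rfloor\Big).$$
Every coordinate is monotone, so cells are convex. A $j$-cell has at most $2^j$ elements. The $0$-cells are singletons, and the only $J$-cell is $X$. For $j<J$, each $j$-cell $C$ lies in a unique $(j+1)$-cell $C'$.

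The coordinates sum to at most $2n/2^j$, so each chain meets at most $2n/2^j+1$ of the $j$-cells. For $j<J$ there are therefore at most $3kn/2^j$ of them.

*Telescoping.* For a $j$-cell $C$ containing $t$, define
$$Q_C=\{1,\dots,2^j\lfloor(t-1)/2^j\rfloor\},\qquad R_C=Q_C\setminus{\downarrow}C,$$
$$f_C=F\big(y(Q_C)\big)-F\big(y(Q_C)-y(R_C)\big).$$
Here a cell is always regarded together with its level $j$. Both $Q_C$ and $Q_C\setminus R_C$ are down-sets. The set $R_C$ is convex, and its elements are incomparable with those of $C$.

For the $0$-cell $\{t\}$, the functional $f_C$ is the one applied to $y_t$ in $E$. For the $J$-cell, $f_C=0$. Therefore
$$E=\sum_{j<J}\ \sum_{j\text{-cells }C}(f_C-f_{C'})[y(C)].\tag{4}$$

*One term.* Fix a $j$-cell $C$. Write $q,q',x,x'$ for the sums of $y$ over $Q_C,Q_{C'},R_C,R_{C'}$. The set $Q_C\setminus Q_{C'}$ is convex with at most $2^j$ elements, so $\|q-q'\|\le A2^{j/2}$.

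We have $R_{C'}\subseteq R_C$, and the difference is the disjoint union of the convex sets
$$(Q_C\setminus Q_{C'})\setminus{\downarrow}C\qquad\text{and}\qquad(Q_{C'}\cap{\downarrow}C')\setminus{\downarrow}C.$$
The first has at most $2^j$ elements. The second has at most $k2^{j+1}$, because each $c_i$ varies by less than $2^{j+1}$ on $C'$. Hence $\|x-x'\|\le3A\sqrt{k2^j}$. If $\operatorname{wd}(R_C)\le k/2$, the same bound holds with $A'$ in place of $A$.

Suppose first that $\operatorname{wd}(C)\le k/2$. Then $\|y(C)\|\le A'2^{j/2}$, and
$$\|f_C-f_{C'}\|\le M_2\big(2\|q-q'\|+\|x-x'\|\big)\le5M_2A\sqrt{k2^j}.$$

Otherwise, $\operatorname{wd}(R_C)\le k/2$ by (3), and in particular $\|x'\|\le A'\sqrt n$. Write
$$f_C-f_{C'}=\big[F(q-x')-F(q-x)\big]+\big[F(q)-F(q-x')-F(q')+F(q'-x')\big].$$
All the arguments lie in the convex set $\Omega$. The first bracket has norm at most $3M_2A'\sqrt{k2^j}$. The second is a mixed second difference, so its norm is at most $M_3\|q-q'\|\,\|x'\|\le M_3AA'\sqrt{n2^j}$. Also $\|y(C)\|\le A2^{j/2}$.

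In both cases, the term in (4) has absolute value at most $2^jAA'(5\sqrt k\,M_2+M_3A\sqrt n)$. Summing over cells gives
$$|E|\le3knJ\,AA'\big(5\sqrt k\,M_2+M_3A\sqrt n\big).$$
Adding $nM_2/2$ proves the lemma. ∎

### A.4 Proof of Lemma 4

*Derivatives.* Equip $(\mathbb R^d)^B$ with the norm $\sum_j\|y^{(j)}\|$. The first three derivatives of $x\mapsto\sqrt{\rho^2+\|x\|^2}$ have norms at most $1$, $1/\rho$ and $6/\rho^2$. The same bounds then hold for $\Phi$. Since $\lambda\le1/\rho$, the chain rule gives
$$\|D^2\Psi\|\le2\Psi/\rho^2,\qquad\|D^3\Psi\|\le10\Psi/\rho^3.$$

*One interval.* Let $t\in L_e$ and $U=[a,t]$. By Lemma 3, $U$ is tame. We claim that every down-set $V$ of $U$ satisfies
$$\big|\Gamma_e(V)-(\Psi(V)-1)\big|\le\frac{\Psi(U)}{12\,\omega}.\tag{5}$$

This is trivial for $V=\varnothing$. Otherwise, apply Lemma 7 to $X=V$, so that $n\le Bm$ and $J\le3\ln T$. By tameness and the Cauchy–Schwarz inequality over blocks, we may take
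$$A=2\alpha(k)\sqrt B,\qquad A'=2\alpha(k/2)\sqrt B=A/B^7.$$

By Lemma 2 and convexity of $\Phi$, we have $\lambda\Phi\le\lambda\Phi(U)+\frac14$ on the convex hull in Lemma 7. Since $\Phi$ is $1$-Lipschitz and $\lambda A'\sqrt{Bm}\le\frac14$, it follows that $\Psi\le2\Psi(U)$ on $\Omega$. So we may take $M_2=4\Psi(U)/\rho^2$ and $M_3=20\Psi(U)/\rho^3$.

Put $\theta=A\sqrt{Bm}/\rho=B^2/(8\omega^{3/2})$. The error in Lemma 7 is at most
$$16\,\omega^{3/2}JB^{-7}(4\theta^2+20\theta^3)\,\Psi(U)\le\frac{2\omega^{3/2}J}{B}\,\Psi(U)\le\frac{\Psi(U)}{12\,\omega}.$$
This proves (5).

*All intervals.* If $L_e$ is empty, there is nothing to prove. Otherwise, let $t_1,\dots,t_q$ be its maximal elements, so that $q\le\omega$. Then $L_e$ is the union of the intervals $U_i=[a,t_i]$. Number them so that $\Psi(U_1)$ is largest.

The set $V_i=U_i\cap(U_1\cup\dots\cup U_{i-1})$ is a down-set of $U_i$, and the sets $U_i\setminus V_i$ partition $L_e$. We have $\Psi(V_1)=1$. For $i\ge2$, Lemma 2 gives $\Psi(V_i)-\Psi(U_i)\le\Psi(U_1)/(3\omega)$. Using (5),
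$$\Gamma_e(L_e)=\sum_{i=1}^q\big(\Gamma_e(U_i)-\Gamma_e(V_i)\big)\ge\Psi(U_1)-1-\omega\Big(\frac1{3\omega}+\frac1{6\omega}\Big)\Psi(U_1)=\frac{\Psi(U_1)}2-1.$$
For $s\in L_e$, the interval $[a,s]$ is a down-set of some $U_i$. So $\Psi([a,s])\le2\Psi(U_1)$ by Lemma 2. ∎

## Appendix B. Details of Section 3

### B.1 The Construction

Let $L=\lfloor\log_2(r-1)\rfloor$, so that $r/2\le2^L\le r-1$. A *layer* consists of $2^L$ consecutive rounds, and an *epoch* of $H=2\cdot3214^L$ consecutive layers. An epoch has $2\cdot6428^L\le2r^{13}\le T$ rounds. The number $n$ of complete epochs therefore satisfies
$$n\ge\frac{T}{4\cdot6428^L}.\tag{6}$$
The epochs use independent randomness. We describe one of them.

**Steps and Episodes.** Draw an infinite sequence $\varepsilon_1,\varepsilon_2,\dots$ of independent fair signs. A *$0$-step* is a single index $j$, with sign $\varepsilon_j$.

For $i=1,\dots,L$, we group consecutive $(i-1)$-steps into *$i$-episodes*, and consecutive $i$-episodes into *$i$-steps*. An $i$-step starts a counter $Y$ at $0$ and runs episodes until $|Y|=120$. Its sign is the final sign of $Y$. The counter is always a multiple of $3$.

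- If $|Y|\le114$, the next episode has two stages. The first stage is one $(i-1)$-step, with sign $\sigma$. The second consists of $(i-1)$-steps until their signs sum to $\pm2$. If that sum is $2\sigma$, the episode is *doubled* and $6\sigma$ is added to $Y$. Otherwise, $-3\sigma$ is added.
- If $|Y|=117$, the next episode has only a first stage and is not doubled. It consists of $(i-1)$-steps until their signs sum to $\pm3$. That sum is added to $Y$.

**Names.** Every episode draws an independent fair bit $c$. Its stages receive sets of binary strings, called names:

| | first stage | second stage |
|---|---|---|
| doubled | $\{0,1\}$ | $\{0c,1c\}$ |
| not doubled | $\{c\}$ | $\{c0,c1\}$ |

Let $\mathcal N_i(j)$ be the name set of the stage that contains $j$ in its $i$-episode. Distinct names in one set have distinct parities, where the parity of a name is the sum of its bits modulo $2$.

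**Rounds.** Let $j^*$ be the length of the first $L$-step. For every $j\le\min\{j^*,H\}$ and every $\nu\in\prod_{i=1}^L\mathcal N_i(j)$, create a *real round* $(j,\nu)$. It lies in layer $j$ of the epoch, at offset $\sum_i2^{i-1}\operatorname{parity}(\nu_i)$. Its loss is $w\mapsto\varepsilon_jw$. Its *address* is
$$\big((s_L,\nu_L),\dots,(s_1,\nu_1)\big),$$
where $s_i$ is the layer in which the current $i$-episode began, counted from the start of the game. All other rounds have loss $0$ and address $\top$.

**The Graph.** The address set is $(\{1,\dots,T\}\times\{0,1,00,01,10,11\})^L\cup\{\top\}$. Declare $(s,\nu)<(s',\nu')$ if $s<s'$, or if $s=s'$ and $\nu$ is a proper prefix of $\nu'$. Order the tuples lexicographically, starting from level $L$, and put $\top$ above all of them. Call this partial order $\sqsubseteq$.

The nodes of $\mathcal G$ are the pairs $(t,x)$ of a round and an address. Join $(t,x)$ to $(t+1,x')$ whenever $x\sqsubseteq x'$. This graph is deterministic and connected, and $\ln N=O(\ln r\ln T)$.

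Round $t$, with address $x_t$, activates the node $(t,x_t)$. A path of length at most $t-s$ from $(s,x_s)$ to $(t,x_t)$ must increase the first coordinate along every edge. So for $s<t$, we have $s\prec t$ if and only if $x_s\sqsubseteq x_t$.

### B.2 Proof of Theorem 5

**Lemma 8.** *Within an epoch, the real round $(j',\nu')$ precedes the real round $(j,\nu)$ if and only if $j'<j$ and $\nu_i'$ is a prefix of $\nu_i$, possibly equal to it, at every level $i$ at which $j'$ and $j$ share an episode. The causal order has width at most $r$.*

*Proof.* Distinct real rounds of one layer have incomparable addresses. Now let $j'<j$. The shared levels form a possibly empty range $i_0\le i\le L$, and $s_i'<s_i$ for $i<i_0$. At the shared levels above $i_0$, both indices lie in the same stage, so their names have equal length. The lexicographic comparison thus requires equal names above $i_0$ and a prefix at $i_0$, as claimed.

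Fix $\beta\in\{0,1\}^L$. In every doubled $i$-episode select the names $\beta_i$ and $\beta_ic$. In every other $i$-episode select $c$ and $c\beta_i$. The selected rounds form a chain, since real rounds of earlier epochs precede those of later ones. These $2^L$ chains cover the real rounds, and the rounds with address $\top$ form one more. ∎

**Lemma 9.** *Every algorithm satisfies $\mathbb E\big[\sum_tg_tw_t\big]=0$.*

*Proof.* Fix an epoch and a layer $j\le H$. Let $\mathcal H$ be generated by the algorithm's seeds, all randomness of earlier epochs, the signs $\varepsilon_1,\dots,\varepsilon_{j-1}$, and the bits of the episodes that ended before $j$. Then $\mathcal H$ determines:

- whether $j\le j^*$;
- the starting layers, types and current stages of the $L$ episodes containing $j$;
- the name sets of all finished episodes.

Condition on $\mathcal H$ with $j\le j^*$. Fix a tuple $\nu$ of names whose lengths match the current stages, and let $E_\nu$ be the event that the round $(j,\nu)$ exists.

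On $E_\nu$, the view of this round is determined by $\mathcal H$ and $\nu$. Indeed, it contains no round with address $\top$. By Lemma 8, its predecessors use all available names in finished episodes, and only the appropriate prefix of $\nu_i$ in the current $i$-episode. That prefix is available whether or not the episode is doubled. So on $E_\nu$ the prediction equals an $\mathcal H$-measurable variable.

It remains to show that $\Pr(E_\nu\mid\mathcal H,\varepsilon_j)$ does not depend on $\varepsilon_j$. Given $\mathcal H$ and all signs, the events $\nu_i\in\mathcal N_i(j)$ are independent. Each has probability $\frac12$, except that the probability is $1$ in the first stage of a doubled episode.

Suppose that $j$ lies in the first stage of exactly $q$ two-stage episodes. Consider them in order of increasing level. The second stage of each begins after $j$, and after all current episodes of lower levels have ended. Its outcome is a fair sign independent of all preceding signs. Hence the $q$ doubling indicators are independent and fair given $\mathcal H$ and $\varepsilon_j$. This gives
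$$\Pr(E_\nu\mid\mathcal H,\varepsilon_j)=(3/4)^q(1/2)^{L-q}.$$
Since $\varepsilon_j$ is fair given $\mathcal H$, the round $(j,\nu)$ contributes zero expected loss. Sum over $\nu$, $j$ and the epochs. ∎

**Lemma 10.** *The sum $Z$ of the gradients in an epoch is symmetric, and $\mathbb E|Z|\ge120^L/2$.*

*Proof.* Flipping all signs preserves the grouping and the name sets, so $Z$ is symmetric. Each step ends at a stopping time, after which the rule starts afresh. So successive $i$-steps are independent and identically distributed, and by symmetry their signs are fair.

The increment of $Y$ in an episode is the sum of the signs of its $(i-1)$-steps, each multiplied by the number of names of its stage. By induction on $i$, the sum of $\varepsilon_j\prod_{i'\le i}|\mathcal N_{i'}(j)|$ over an $i$-step equals $120^i$ times the sign of that step. Thus $|Z|=120^L$ whenever $j^*\le H$.

A two-stage episode has a symmetric increment with second moment $22.5$, and uses $5$ steps on average. For a one-stage episode, the increment is also symmetric and both numbers are $9$. Let $n_2$ and $n_1$ be the expected numbers of episodes of the two types in an $i$-step. Each one-stage episode ends the step with probability $\frac12$, so $n_1\le2$.

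Optional stopping for the bounded martingale $Y$ gives $120^2=22.5\,n_2+9n_1$. The expected number of $(i-1)$-steps in an $i$-step is therefore
$$5n_2+9n_1=3200+7n_1\le3214.$$
By Wald's identity, $\mathbb E[j^*]\le3214^L=H/2$. Markov's inequality gives $\Pr(j^*\le H)\ge\frac12$. ∎

*Proof of Theorem 5.* Let $Z_1,\dots,Z_n$ be the sums of the epochs, and take $u=-\operatorname{sign}(\sum_iZ_i)$. By Lemma 9, the expected regret is $\mathbb E|\sum_iZ_i|$.

Khintchine's inequality states that $\mathbb E|\sum_i\sigma_ia_i|\ge(\frac12\sum_ia_i^2)^{1/2}$ for independent fair signs $\sigma_i$ (Szarek, 1976). The $Z_i$ are independent and symmetric, so we may apply it conditionally on their absolute values. With the Cauchy–Schwarz inequality, Lemma 10 and (6), this yields
$$\mathbb E\Big|\sum_iZ_i\Big|\ge\frac1{\sqrt{2n}}\sum_i\mathbb E|Z_i|\ge\frac{\sqrt n\,120^L}{2\sqrt2}\ge\frac{\sqrt T}{4\sqrt2}\Big(\frac{120}{\sqrt{6428}}\Big)^L.$$
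Now $120/\sqrt{6428}>1.496>2^{0.58}$ and $2^L\ge r/2$, so the right-hand side is at least $r^{0.58}\sqrt T/9$. The instance is drawn independently of the algorithm's seeds. Hence some fixed instance attains this bound, and by Lemma 8 its width is at most $r$. ∎

## Appendix C. Details of Section 4

*Proof of Theorem 6.* We may assume that $r\le T$. Let $P$ be a nonempty residue class. A $\tau$-cluster meets $P$ in a chain, so $\operatorname{wd}(P)\le r$.

We first verify the reduction for constraints. For all $u\in\mathcal W$,
$$\|g_t^i\|\le\|g_t^{i+1}\|\qquad\text{and}\qquad\langle g_t^{i+1},x_t^i-u\rangle\le\langle g_t^i,v_t^i-u\rangle.\tag{7}$$
Both claims are immediate if $\langle g_t^{i+1},v_t^i-x_t^i\rangle\ge0$. Otherwise, let $\xi$ be the unit vector in the direction of $v_t^i-x_t^i$. Then $g_t^i=g_t^{i+1}-\langle g_t^{i+1},\xi\rangle\xi$, which gives the first claim. Also
$$\langle g_t^i,v_t^i-u\rangle=\langle g_t^i,x_t^i-u\rangle=\langle g_t^{i+1},x_t^i-u\rangle-\langle g_t^{i+1},\xi\rangle\langle\xi,x_t^i-u\rangle.$$
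Here $\langle g_t^{i+1},\xi\rangle<0$, and $\langle\xi,x_t^i-u\rangle\ge0$ because $x_t^i$ is the projection of $v_t^i$. This proves (7). In particular, $\|h_t^i\|\le1$.

Let $R_i=\sum_{t\in P}\langle g_t^{i+1},x_t^i-u\rangle$, so that $R_n$ bounds the regret on $P$. By (7) and the definitions of $v_t^i$ and $h_t^i$,
$$R_i\le R_{i-1}-\sqrt2\sum_{t\in P}\big\langle(p_t^i,z_t^i),h_t^i\big\rangle=\sqrt2\sum_{t\in P}\big\langle(1,u)-(p_t^i,z_t^i),h_t^i\big\rangle.$$

Put $i^*=\lceil\log_2r\rceil$, and let $\alpha^*$ be the value of $\alpha(\omega)$ for copy $i^*$. Theorem 1 applies to every copy $i\ge i^*$. With comparator $(1,u)$, it gives $R_{i^*}\le\sqrt2+2\alpha^*\sqrt{|P|}$. With comparator $0$, it gives $R_i\le R_{i-1}+\sqrt2$ for $i>i^*$. Hence
$$R_n\le\sqrt2\,(n+1)+2\alpha^*\sqrt{|P|}\le3\alpha^*\sqrt{|P|}.$$

Summing over the residue classes and applying the Cauchy–Schwarz inequality gives $\mathcal R_T(u)\le3\alpha^*\sqrt{\tau T}$. Finally, copy $i^*$ has $\omega<2r$, so its parameter $B$ is at most $2^{24}r^7\ln^2T$ and $\alpha^*\le B^{7\log_2(4r)}$.

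For the running time, there are $n+1$ copies, each with at most $T^3$ bettors and with $B$ polynomial in $T$. The active agent recomputes at most $T$ rounds of each. ∎
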